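# The Cost of Verification in a Data Marketplace for Mean Estimation with Bounded Payments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the data marketplace of Chen, Clinton and Kandasamy (2025), a broker buys samples of a normal distribution from contributors who can fabricate data and who evaluate their utility at the worst-case mean. Their mechanism checks the cheapest contributor against one point from the second cheapest, but it uses unbounded negative payments. We determine how much verification is needed when payments are non-negative and total at most $B$. For $\mathcal N(\mu,\sigma^2I_d)$ data with known $\sigma$, consider any Nash equilibrium of any such mechanism. If a contributor with per-point cost $c$ collects $n$ points in expectation, the others must collect $\Omega\big(\frac{cn}{B}(1+\frac n{\sqrt d})\big)$ points in expectation. The bound persists for interactive audits of bounded length. A prize mechanism matches it up to a constant factor whenever collection costs are at most a small constant fraction of both $B$ and the buyers' value. Finally, consider the original one-dimensional, one-round market with prices in $[0,1]$ and non-negative payments. If the two lowest costs $c_1\le c_2$ are at most a small constant fraction of the optimal welfare, the fraction of that welfare which can be guaranteed is $\Theta\big((c_1/c_2)^{1/3}\big)$.

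## 1 INTRODUCTION

A buyer of data usually cannot tell whether it was collected or invented. A marketplace can protect her by commissioning two contributors and paying them according to how well their submissions agree. The second contributor costs more than the first, so the price of this protection depends on how many points the second must collect.

Chen, Clinton and Kandasamy [1] showed that one point suffices for normal mean estimation. Their mechanism has welfare $\mathrm{OPT}-(c_2-c_1)$, where $\mathrm{OPT}$ is the optimum with obedient contributors. They suggest that in richer models the number of verification points may scale with the degrees of freedom.

That guarantee permits negative payments, and the mechanism uses them heavily. When $N$ points are collected, the payment to the cheapest contributor equals its mean plus $c_1N(N-1)(1-\chi^2_1)$. If $c_1N^2$ is much larger than the buyers' total value, an honest contributor is fined almost one time in three. A typical fine is of order $N$ times her entire collection cost. This paper asks how much of the guarantee survives when contributors cannot be fined and only a bounded sum can change hands.

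### 1.1 Summary of Contributions

**Problem Formalism.** In §2 we recall the model of [1], allow the data to be $d$-dimensional, and require payments to be non-negative with total at most $B$.

**Impossibility Results.** In §3 we prove that, in every Nash equilibrium (NE), a contributor with cost $c$ who collects $n$ points in expectation must be accompanied by at least
$$\frac{cn}{B}\,\max\Big\{1,\frac{n}{5\sqrt d}\Big\}$$
points in expectation from the others. The mechanism may be randomized, its payments need not be translation invariant, and the equilibrium need not be truthful. With a different constant, the bound also holds for interactive protocols of bounded length, in which the broker can order more data when a submission looks suspicious.

*Key ideas.* The deviating contributor collects about half as many points, fits a mean, and simulates her whole dataset from the fit. If she fits the sample mean, a direct use of Pinsker's inequality gives only $\Omega\big((cn/B)^2n/d\big)$. We use a posterior mean and a random number of points instead. The first-order part of her error is then invisible to the broker. A minimax argument removes the prior.

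**Mechanism Design.** In §4 we match the one-round bound within a factor of 90, provided collection costs are at most a small constant fraction of $B$ and of the buyers' value. The mechanism meets all four market constraints of [1] exactly.

**Welfare.** In §5 we return to $d=1$ and the one-round protocol, with prices in $[0,1]$. Over markets with $c_2\le\mathrm{OPT}/1296$, the best guaranteed fraction of $\mathrm{OPT}$ is $\Theta((c_1/c_2)^{1/3})$. This loss occurs even in markets where the mechanism of [1] is arbitrarily close to optimal.

### 1.2 Related Work

**Truthful Data Collection.** Quadratic penalties for disagreement appear in Cai, Daskalakis and Papadimitriou [2]. The worst-case treatment of fabrication goes back to Chen, Zhu and Kandasamy [3]. Chen, Shen and Zheng [4] elicit existing data under a fixed budget, and Clinton et al. [5] construct bounded losses that reward genuine data. Our question is how much reference data every bounded mechanism needs.

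**Contracts under a Budget.** Wu [6] is the closest work on the constructive side. He shows that a fixed prize for a sufficiently accurate report is optimal for a Bayesian agent with a flat or Gaussian prior. His extensions cover several dimensions and a principal who has only a noisy signal. We use prizes of this form. In our setting the principal's signal must itself be bought from a strategic agent, and the lower bound must cover worst-case agents facing arbitrary payments.

Saig, Talgam-Cohen and Rosenfeld [7] relate the minimum budget to a total variation distance, and our lower bound starts from the same principle. Ananthakrishnan et al. [8] show that one test point gives a constant approximation when the principal's value is linear in test accuracy. Both papers take the learning curve as given. Random spot checks are also a standard device; see Gao, Wright and Leyton-Brown [9].

**Verification and Amplification.** A $\sqrt d$ dependence is familiar from PAC verification, where Mutreja and Shafer [10] prove an $\Omega(\sqrt d/\varepsilon^2)$ bound against adversarial provers. It also appears in sample amplification [11], where the verifier knows the distribution. Azar et al. [12] show that interaction greatly shortens audits when individual records can be inspected. In our model it saves at most a constant factor.

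**Conditioning Arguments.** The idea of removing correlations by conditioning on a random number of observations comes from Montanari [13] and Raghavendra and Tan [14]. Gaussian versions appear in [15, 16]. Lemma 9 is an argument of this kind.

## 2 PROBLEM SET UP

### 2.1 Description of the Marketplace

There are at least two contributors, with known per-point costs $0<c_1\le c_2\le\cdots$. They can sample from $\mathcal N(\mu,\sigma^2I_d)$, where $\mu\in\mathbb R^d$ is unknown and $\sigma$ is known. We rescale so that $\sigma=1$. The model of [1] is the case $d=1$. Throughout, $Z\sim\mathcal N(0,I_d)$, and $\hat\mu(X)$ is the mean of a dataset $X$.

**Interaction Protocol.** The broker publishes a mechanism, and one round follows.

1. The broker privately requests a number of points from each contributor. The requests may be random and correlated.
2. Contributor $i$ chooses a number $n_i$, collects that many points, and submits any dataset $X_i$. Both choices may be randomized.
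3. The broker gives each buyer $j$ a subset of the submitted points, charges her a price $p_j$, and pays $\pi_i$ to each contributor.

**Contributors.** The utility of contributor $i$ is $\inf_\mu\mathbb E_\mu[\pi_i-c_in_i]$. She is *well-behaved* if she collects the requested number of points and submits them unchanged.

**Buyers.** Buyer $j$ estimates $\mu$ by the mean $\hat\mu_j$ of the points she receives. Her value is $\inf_\mu\mathbb E_\mu v^{\rm e}_j(\|\hat\mu_j-\mu\|)$, where $v_j^{\rm e}$ is non-increasing with values in $[0,1]$. An empty dataset is worth the limit $v_j^{\rm e}(\infty)$. Thus $n$ genuine points are worth $v_j(n)=\mathbb E\,v_j^{\rm e}(\|Z\|/\sqrt n)$. We write $V=\sum_jv_j$.

### 2.2 The Mechanism Design Problem

**Market Constraints.** The requirements of [1] are as follows.

- *Budget balance (BB):* $\sum_i\pi_i=\sum_jp_j$ always.
- *Individual rationality for contributors (IRC):* every contributor has non-negative utility when all are well-behaved.
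- *Incentive compatibility for contributors (ICC):* the well-behaved profile is a NE.
- *Individual rationality for buyers (IRB):* at that profile, each buyer's value is at least $\sup_\mu\mathbb E_\mu p_j$.

We add one more. A mechanism is **$B$-bounded** if, for every outcome, all prices and payments are non-negative and $\sum_i\pi_i\le B$.

**Efficiency.** The welfare $W$ is the buyers' total value minus the expected collection cost. The baseline is $\mathrm{OPT}=\max_N\{V(N)-c_1N\}$.

## 3 IMPOSSIBILITY RESULTS

For a strategy profile, let $\bar n_i=\mathbb E\,n_i$ and $\bar m_i=\mathbb E\sum_{l\ne i}n_l$. The results of this section are proved in Appendix C.

**Theorem 1.** *In every NE of every $B$-bounded mechanism, every contributor $i$ satisfies*
$$c_i\bar n_i\le B\,\bar m_i\qquad\text{and}\qquad c_i\bar n_i^2\le 5B\sqrt d\;\bar m_i .$$

The proof uses only that $\pi_i$ lies in an interval of length $B$. So for $d=1$, any mechanism that checks $N-1$ points against a single point needs payments with range at least $c_1(N-1)^2/5$. The large fluctuations in [1] are unavoidable for that division of work.

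Next, call a protocol *interactive* if the parties exchange messages for finitely many rounds and each contributor may privately draw points at any time. Sample sizes can now depend on the data. We therefore set $\bar n_i=\inf_\mu\mathbb E_\mu n_i$ and $\bar m_i=\sup_\mu\mathbb E_\mu\sum_{l\ne i}n_l$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Consider a NE of a $B$-bounded interactive mechanism in which at most $H<\infty$ points are drawn, whatever their values. Then every contributor satisfies $c_i\bar n_i\le B\bar m_i$ and $c_i\bar n_i^2\le CB\sqrt d\,\bar m_i$.*

The constant does not depend on $H$. For the one-round protocol, Theorem 1 also limits welfare. Let $\bar V$ be the least concave majorant of $V$ on $[0,\infty)$.

**Corollary 3.** *Every NE of every $B$-bounded one-round mechanism, truthful or not, has*
$$W\le\sup_{x\ge0}\Big\{\bar V(x)-c_1x-(c_2-c_1)\frac{c_1x^2}{20B\sqrt d}\Big\}.$$

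## 4 METHODS AND ANALYSIS

Our mechanism asks contributor 1 for $n$ points. With probability $q$, it audits her using $M\le n$ points from contributor 2. Let $F$ and $f$ be the distribution function and density of $\chi^2_d$, and define
$$\eta_1=\min\Big\{\frac12,\frac{M\sqrt d}{9n}\Big\},\qquad \eta_2=\frac19,\qquad S_1=\frac{c_1n}{q\eta_1},\qquad S_2=\frac{c_2M}{\eta_2}.$$
Choose thresholds $z_1,z_2\ge d$ satisfying
$$z_1f(z_1)\frac{M}{n+M}=\eta_1,\qquad z_2f(z_2)\frac{n}{n+M}=\eta_2 .\tag{1}$$
Appendix B shows that they exist.

> **Algorithm 1.** *Input:* integers $1\le M\le n$, a probability $q>0$, and shares $w_j\ge0$ summing to one.
>
> 1. Request $n$ points from contributor 1. With probability $q$, hold an audit by requesting $M$ points from contributor 2. All other requests are zero, and unrequested submissions are ignored.
> 2. If there is an audit and both submissions have the requested sizes, let $D=\frac{nM}{n+M}\|\hat\mu(X_1)-\hat\mu(X_2)\|^2$, and pay $\pi_i=S_i\mathbf 1\{D\le z_i\}$ for $i=1,2$. All other payments are zero.
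> 3. Give every buyer all the requested data, and charge $p_j=w_j(\pi_1+\pi_2)$.

**Design Choices.** Equation (1) makes each contributor's marginal expected prize equal to her marginal cost at the requested sample size. The distribution of $\chi^2_d$ has relative width of order $d^{-1/2}$, so a threshold near its center magnifies a small change in variance by order $\sqrt d$. The restriction $\eta_i\le1/2$ keeps honest work at least as attractive as collecting nothing.

**Theorem 4.** *Let $n\ge1$ and*
$$m=18\,\frac{c_1n}{B}\max\Big\{1,\frac n{\sqrt d}\Big\}.$$
*Suppose $18c_1n\le B$ and $18c_2\lceil m\rceil\le B$. With either choice of parameters below, Algorithm 1 is $B$-bounded and satisfies BB, IRC and ICC. It satisfies IRB if $w_jqB\le v_j(n)$ for all $j$, and such shares exist whenever $qB\le V(n)$.*

*(a) Take $M=\min\{\lceil n/\sqrt d\rceil,\lfloor B/(18c_2)\rfloor\}$ and $q=m/M$. Then contributor 2 collects $m$ points in expectation, $qB\le36\max\{c_1n,c_2m\}$, and $W\ge V(n)-c_1n-c_2m$.*

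*(b) Take $M=\lceil m\rceil$ and $q=1$. Then $W=V(N)-c_1N-(c_2-c_1)\lceil m\rceil$, where $N=n+\lceil m\rceil$.*

By Theorem 1, no $B$-bounded one-round mechanism can induce these $n$ points with fewer than $m/90$ verification points in expectation.

**Discussion.** *1) Degrees of freedom.* Fix the cost share $\rho=c_1n/B$. For fixed $n$, the amount of verification *decreases* as $d^{-1/2}$ until $d$ reaches $n^2$. For a fixed error $\varepsilon\le1$ we have $n\approx d/\varepsilon^2$, and the amount is $\Theta(\rho\sqrt d/\varepsilon^2)$. Under the hypotheses of Theorem 4, it therefore scales with the square root of the degrees of freedom.

*2) Fewer than one point.* For large $B$ we have $m<1$. The bound $\mathrm{OPT}-(c_2-c_1)$ in [1] charges a full point to a second contributor, so it does not apply to random audits.

*3) Posted prices.* Suppose a third contributor exists, and take posted prices that sum to $B$ for datasets of at most $n$ points. The broker can always charge these prices and pass the unawarded money to contributor 3, whose submission is ignored. Incentives are unchanged. Under the cost conditions of Theorem 4, the envy-free schemes of [1] can thus be run with deterministic prices and non-negative payments, at an added cost of $c_2m$.

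### 4.1 Proof Sketch of ICC in Theorem 4

**Step 1.** For any number of collected points, reporting their mean maximizes the worst-case probability of winning the prize (Lemma 6).

**Step 2.** This probability need not be concave in the number of points, so (1) alone is insufficient. We show that it is convex and then concave. The only candidates for a best response are then zero points and the requested number, and $\eta_i\le1/2$ favors the latter (Lemma 7).

## 5 WELFARE WITH CAPPED PRICES

Buyers' values lie in $[0,1]$, which suggests a natural bound on payments. Call a mechanism *capped* if it satisfies BB, its payments are non-negative, and all its prices lie in $[0,1]$.

**Theorem 5.** *Consider the one-round protocol with $d=1$, and let $\gamma=c_2/c_1$.*

*(a) Every market with $c_2\le\mathrm{OPT}/1296$ has a capped mechanism satisfying IRC, ICC and IRB with $W\ge\frac1{55}\gamma^{-1/3}\,\mathrm{OPT}$.*

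*(b) For every $\gamma\ge1$ and $\delta>0$, there is a market with cost ratio $\gamma$ and $c_2\le\delta\,\mathrm{OPT}$ in which every NE of every capped mechanism has $W\le8\gamma^{-1/3}\,\mathrm{OPT}$.*

In the markets of part (b), the mechanism of [1] achieves at least $(1-\delta)\mathrm{OPT}$.

To see where the exponent comes from, normalize the value of the optimal dataset to one. A fraction $x$ of that dataset is worth at least $\sqrt x$, while verifying it can cost order $\gamma x^2$. The two balance at $x\approx\gamma^{-2/3}$. The proof is in Appendix D.

## 6 CONCLUSION AND DISCUSSION

A single verification point suffices only when the stakes are of order $c_1n^2/\sqrt d$ or more. When the stakes are a constant multiple of the collection cost, verification must be an $\Omega(d^{-1/2})$ fraction of the data, even with interactive audits.

Several questions remain. We have not determined the sharp constants. Theorem 4 does not cover markets whose costs consume most of the budget. For $d\ge3$, $V$ need not be concave, so Corollary 3 may be loose. As in [1], good behavior is an equilibrium but not the only one.

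## A REVIEW OF NORMAL MEAN ESTIMATION

We need the classical minimax property of the sample mean for a random sample size.

**Lemma 6.** *Let $g:[0,\infty)\to[0,1]$ be non-increasing, with limit $g(\infty)$. Let $\hat a$ be computed from independent randomness $\omega$ and from $k=k(\omega)$ points of $\mathcal N(\mu,I_d)$. Let $\zeta\sim\mathcal N(0,sI_d)$ be independent of these, with $s\ge0$. Then*
$$\inf_\mu\mathbb E_\mu\, g(\|\hat a-\mu-\zeta\|)\le\mathbb E\,g\big(\sqrt{1/k+s}\,\|Z\|\big).$$

*Proof.* The infimum is at most the average under the prior $\mathcal N(0,rI_d)$. Given $\omega$ and the points, $\mu+\zeta$ is normal with covariance $((k+1/r)^{-1}+s)I_d$. Among balls of a given radius, the one centered at the mean has the largest probability [17]. Applying this to the level sets of $g$ bounds the average by $\mathbb E\,g\big(\sqrt{(k+1/r)^{-1}+s}\,\|Z\|\big)$. Let $r\to\infty$. Since $g$ has countably many discontinuities, dominated convergence gives the claim. ∎

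Taking $s=0$ shows that, under any one-round strategy profile,
$$\text{the buyers' total value is at most }\ \mathbb E\,V\Big(\sum_in_i\Big).\tag{2}$$

## B PROOF OF THEOREM 4

**Parameters.** Put $\rho=c_1n/B\le1/18$ and $t=\max\{1,n/\sqrt d\}$, so that $m=18\rho t\le t$. In both (a) and (b),
$$\lceil m\rceil\le M\le\lceil n/\sqrt d\rceil\le\min\{n,2t\},\qquad 18c_2M\le B,\qquad qM\ge m.$$
In particular, $9\rho\le q\le1$.

Stirling's inequality $\Gamma(a)\le\sqrt{2\pi/a}\,(a/e)^ae^{1/(12a)}$ gives
$$d\,f(d)=\frac{(d/2)^{d/2}e^{-d/2}}{\Gamma(d/2)}\ge\sqrt{\frac d{4\pi}}\,e^{-1/6}\ge\frac{2\sqrt d}9 .$$
Since $M\le n$, the left sides of (1) are at least $\eta_1$ and $\eta_2$ when $z_i=d$. They are continuous and vanish at infinity, so the thresholds exist.

**Boundedness and BB.** We have $S_2=9c_2M\le B/2$ and
$$S_1=\max\Big\{\frac{2c_1n}q,\ \frac{9c_1n^2}{qM\sqrt d}\Big\}\le\max\Big\{\frac{2B}9,\frac B2\Big\}=\frac B2.$$
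All transfers are non-negative. BB holds because the shares sum to one.

**ICC and IRC.** We use the following lemma.

**Lemma 7.** *Let $\ell,\ell'>0$ and $z\ge d$, and suppose $\eta:=zf(z)\ell'/(\ell+\ell')\le1/2$. Put $x(k)=k\ell'/(k+\ell')$ and $\varphi(k)=F\big(z\,x(k)/x(\ell)\big)$. Then $G(k)=\varphi(k)-\eta k/\ell$ is maximized over $k\ge0$ at $k=\ell$, and $G(\ell)\ge0$.*

*Proof.* Let $\theta=z/x(\ell)$. Then $\varphi'(k)=\theta f(\theta x)(1-x/\ell')^2$, where $x=x(k)$ increases with $k$. This gives $\ell\varphi'(\ell)=\eta$, so $G'(\ell)=0$. The derivative of $\log\varphi'$ with respect to $x$ is
$$\frac{d/2-1}{x}-\frac\theta2-\frac2{\ell'-x}.$$
For $d\le2$ this is negative. For $d\ge3$ it is decreasing, and it is negative at $x(\ell)$ because $z\ge d$.

Hence, for some $k_0\in[0,\ell)$, $G$ is convex on $[0,k_0]$ and concave on $[k_0,\infty)$. Its maximum is therefore $\max\{G(0),G(\ell)\}$. Now $G(0)=0$ and $G(\ell)=F(z)-\eta\ge F(d)-1/2\ge0$, since the median of $\chi^2_d$ is below its mean [18]. ∎

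Suppose contributor 2 is well-behaved, and contributor 1 collects a possibly random number $k$ of points. Take $(\ell,\ell',z)=(n,M,z_1)$. The audit is independent of her choices, and a submission of the wrong size earns nothing. By Lemma 6 with $s=1/M$, her utility under any submission rule is at most
$$qS_1\mathbb E\varphi(k)-c_1\mathbb Ek=\frac{c_1n}{\eta_1}\mathbb E\,G(k)\le\frac{c_1n}{\eta_1}G(n).$$
The last quantity is non-negative. Good behavior attains it, because then $D\sim\chi^2_d$ for every $\mu$.

Contributor 2 earns nothing when there is no audit. Conditional on an audit, the same argument applies with $(\ell,\ell',z)=(M,n,z_2)$. The remaining contributors are never paid, so collecting nothing is optimal for them.

**IRB and efficiency.** Payments occur only in audits, so buyer $j$ pays at most $w_jqB$ in expectation. She receives at least $n$ genuine points, and exactly $N$ in case (b). This proves IRB and both welfare statements.

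It remains to bound $qB$ in case (a). If $M=\lceil n/\sqrt d\rceil$, then $M\ge t$ and $qB\le18c_1n$. Otherwise $M\ge B/(36c_2)$ and $qB\le36c_2m$. ∎

## C PROOFS OF THE IMPOSSIBILITY RESULTS

### C.1 Proofs of Theorems 1 and 2

Fix an equilibrium and a contributor, and drop her index. Collecting nothing gives her non-negative utility, so $\bar n<\infty$. We may assume $\bar m<\infty$.

To *fabricate from* $a\in\mathbb R^d$ means to follow her equilibrium strategy with each draw replaced by a simulated point of $\mathcal N(a,I_d)$. This costs nothing. Let $h(a,\mu)\in[0,B]$ be her expected payment when she does so and the true mean is $\mu$. Put $h_*=\inf_ah(a,a)$. Then
$$\text{her equilibrium utility is at most }h_*-c\bar n.\tag3$$
By Pinsker's inequality, $h$ is Lipschitz in $a$, uniformly in $\mu$. The constant is $\Lambda=B\sqrt{\bar n}/2$ in one round and $\Lambda=B\sqrt H/2$ in the interactive case.

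Let $\omega$ comprise all randomness of the mechanism and the strategies, together with the standard normal noise used in fabrication.

**The first inequality.** Let her fabricate from $0$. The event that the others collect nothing is determined by $\omega$, and on this event her payment does not depend on $\mu$. Its complement has probability at most $\bar m$, as can be seen by taking $\mu=0$. Hence $h(0,\mu)\ge h(0,0)-B\bar m\ge h_*-B\bar m$ for all $\mu$. Comparing with (3) gives $c\bar n\le B\bar m$.

**The second inequality.** Fix an integer $K\ge1$. Let her collect $k$ points, where $k$ is uniform on $\{K,\dots,2K-1\}$ and independent of everything else. For a prior on $\mu$, let $\mu_k$ be the posterior mean given these points. The next three lemmas are proved below.

**Lemma 8.** *Suppose $\mathbb E\,h(\mu_k,\mu)\ge w$ for every finitely supported prior. Then for every $\varepsilon>0$ there is a randomized estimator $\hat a$, based on the $k$ points, with $\mathbb E_\mu h(\hat a,\mu)\ge w-\varepsilon$ for all $\mu$.*

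**Lemma 9.** *In the one-round protocol, every finitely supported prior satisfies*
$$\mathbb E\,h(\mu_k,\mu)\ge h_*-\kappa B\bar m\sqrt d/K\tag4$$
*with $\kappa=1/2$.*

**Lemma 10.** *In the setting of Theorem 2, (4) holds with an absolute constant $\kappa\ge1/2$.*

Let her fabricate from the estimator of Lemma 8. This deviation costs $c(3K-1)/2$ in expectation. Comparing with (3) and letting $\varepsilon\to0$ gives
$$c\Big(\bar n-\frac{3K-1}2\Big)\le\frac{\kappa B\bar m\sqrt d}{K}.$$
If $\bar n\ge2$, take $K=\lfloor(\bar n+1)/3\rfloor$. Then $(3K-1)/2\le\bar n/2$ and $\bar n<3K+2\le5K$, so $c\bar n^2\le10\kappa B\sqrt d\,\bar m$. If $\bar n<2$, the first inequality already gives $c\bar n^2\le2B\bar m$. Both theorems follow. ∎

### C.2 Proof of Lemma 8

Let $U$ be a finite $\epsilon_0$-net of the ball of radius $r$ about the origin, and let $\bar X$ be the mean of the $k$ points. Consider estimators that output $\bar X+u$ with probability $\delta_u(k,\bar X)$, for $u\in U$.

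These rules $\delta$ form a convex, weak-\* compact subset of a finite product of copies of $L^\infty(\mathbb R^d)$. The average payoff $J(\delta,\Pi)$ under a finitely supported prior $\Pi$ is affine in each argument. It is weak-\* continuous in $\delta$, because $h$ is bounded and normal densities are integrable.

Fan's minimax theorem [19] applies to a function that is affine in each of two convex sets, when the first set is compact and the function is continuous on it. Thus
$$\max_\delta\inf_\Pi J(\delta,\Pi)=\inf_\Pi\max_\delta J(\delta,\Pi).$$

Given $\Pi$, choose the $u\in U$ nearest to $\mu_k-\bar X$, which is a function of $(k,\bar X)$ by sufficiency. Jensen's inequality gives $\mathbb E\|\mu_k-\bar X\|^2\le\mathbb E\|\mu-\bar X\|^2\le d$. By Markov's inequality and the Lipschitz bound, this rule earns at least $w-\Lambda\epsilon_0-Bd/r^2$. The bound does not depend on $\Pi$. Take $r$ large and $\epsilon_0$ small. ∎

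### C.3 Proof of Lemma 9

For $t>0$, let $I(t)$ be the mutual information between $\mu$ and $\sqrt t\mu+Z$. Let $e(t)$ be the minimum mean squared error of estimating $\mu$ from this observation. The function $e$ is non-increasing, and $e(t)\le d/t$. The I-MMSE identity [20] states that $I'(t)=e(t)/2$. For integer $t$, the observation is equivalent to $t$ data points.

Fix integers $k$ and $M\ge1$. Let $Q$ be the conditional law of $M$ fresh points $Y$ given the first $k$, and write $P_a=\mathcal N(a,I_d)^{\otimes M}$. Then
$$\begin{aligned}\mathbb E\,\mathrm{KL}(Q\,\|\,P_{\mu_k})&=\mathbb E\log\frac{dP_\mu}{dP_{\mu_k}}(Y)-\mathbb E\log\frac{dP_\mu}{dQ}(Y)\\&=\frac M2e(k)-\big(I(k+M)-I(k)\big)\\&\le\frac12\sum_{l=1}^M\big(e(k)-e(k+l)\big).\end{aligned}$$
In the sum $\sum_{k=K}^{2K-1}(e(k)-e(k+l))$, each increment $e(j)-e(j+1)$ with $j\ge K$ occurs at most $l$ times. That sum is therefore at most $l\,e(K)\le ld/K$. Averaging over $k$ and applying the Pinsker and Jensen inequalities, we obtain
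$$\mathbb E\,\mathrm{KL}(Q\,\|\,P_{\mu_k})\le\frac{M^2d}{2K^2},\qquad\mathbb E\,\mathrm{TV}(Q,P_{\mu_k})\le\frac{M\sqrt d}{2K}.\tag5$$

Now let her fabricate from $\mu_k$, and let $M$ be the number of points collected by the others. In one round, $M$ is a function of $\omega$ that does not depend on $\mu$, $k$ or her points. Given $\omega$ and her points, her payment is a $[0,B]$-valued function of $M$ points with law $Q$.

Replacing $Q$ by $P_{\mu_k}$ changes its expectation by at most $B\cdot\mathrm{TV}(Q,P_{\mu_k})$. After this replacement, averaging over $\omega$ gives $h(\mu_k,\mu_k)\ge h_*$. Averaging the second bound in (5) over $M$ proves (4). ∎

### C.4 Proof of Lemma 10

We embed the data in continuous time. Let $\xi_t=t\mu+Z_t$, where $Z_t$ is a standard Brownian motion, and let $\mathcal F_t$ be the filtration of $\xi$. The genuine data points are the increments of $\xi$ over unit intervals.

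The posterior mean $\mu_t=\mathbb E[\mu\mid\mathcal F_t]$ is a bounded continuous martingale. The innovation $\tilde Z_t=\xi_t-\int_0^t\mu_s\,ds$ is a Brownian motion for $\mathcal F$. Both facts remain true when the independent variable $\omega$ is added to the filtration.

**Step 1: a fixed $k$.** In this step, all probabilities and expectations are conditional on $\mathcal F_k$. The contributor fabricates from $\mu_k$. The others receive the increments after time $k$, in the order in which they draw them. The number $\tau\le H$ that they draw is a stopping time for $\mathcal G_t=\mathcal F_{k+t}\vee\sigma(\omega)$, and her payment $\pi$ is $\mathcal G_\tau$-measurable. Put
$$b_t=\mu_{k+t}-\mu_k,\qquad L_t=\exp\Big(-\int_0^tb_s\cdot d\tilde Z_{k+s}-\frac12\int_0^t\|b_s\|^2ds\Big).$$
Let $\mathbb P'$ have density $L_H$ with respect to the true law $\mathbb P$. By Girsanov's theorem, under $\mathbb P'$ the others' points are i.i.d. $\mathcal N(\mu_k,I_d)$ and independent of $\omega$. The run is then distributed as an equilibrium run at mean $\mu_k$. Hence $\mathbb E'\pi\ge h_*$ and $\mathbb E'\tau\le\bar m$.

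Let $T$ be the minimum of $\tau$ and the first time at which $|L_t-1|=1/2$. If $T<\tau$, then $2|L_T-1|=1$. So in all cases $(1-L_\tau)_+\le2|L_T-1|$. Using $\mathbb EL_\tau=1$,
$$h_*-\mathbb E\pi\le\mathbb E[(L_\tau-1)\pi]\le B\,\mathbb E(1-L_\tau)_+\le2B\,\mathbb E|L_T-1|.$$

Define the integer stopping time $T_k=\lceil T\rceil\le\tau$ and the $\mathcal F_k$-measurable quantities
$$\ell_k=\mathbb E\,T_k,\qquad g_k=\mathbb E\|b_{T_k}\|^2,\qquad\beta_k=g_k/\ell_k\quad(\text{with }0/0=0).$$
The Burkholder–Davis–Gundy inequality gives $\mathbb E|L_T-1|\le C_0\mathbb E\langle L\rangle_T^{1/2}$ for an absolute constant $C_0\ge1$. Also $\langle L\rangle_T\le\frac94T_k\sup_{t\le T_k}\|b_t\|^2$. The Cauchy–Schwarz and Doob inequalities now give $\mathbb E|L_T-1|\le3C_0\sqrt{\ell_kg_k}$.

On $\{T>j\}$ we have $L_j>1/2$. Therefore
$$\ell_k=\sum_{j\ge0}\mathbb P(T>j)\le2\sum_{j\ge0}\mathbb P'(T>j)\le2\bar m.$$
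Since $\sqrt{\ell_kg_k}=\ell_k\sqrt{\beta_k}$, we conclude that
$$h_*-\mathbb E[h(\mu_k,\mu)\mid\mathcal F_k]\le12C_0B\bar m\sqrt{\beta_k}.\tag6$$

**Step 2: $\beta_k$ is rarely large.** The ratio $\beta_k$ is the rate at which the audit reduces posterior variance, and only a limited amount of variance is available. We use a covering argument in the style of the Hardy–Littlewood maximal inequality.

Fix $\lambda>0$. Let $r_k=\mathbb E[\|\mu-\mu_k\|^2\mid\mathcal F_k]$, and let $A_k$ count the integers $l\in[k,2K)$ with $\beta_l>\lambda$. We claim that
$$\lambda\,\mathbb E[A_k\mid\mathcal F_k]\le r_k\qquad\text{for all integers }k\ge K.\tag7$$
This is trivial for $k\ge2K$, and we proceed by backward induction.

On $\{\beta_k\le\lambda\}$ we have $A_k=A_{k+1}$. Since $\mathbb E[r_{k+1}\mid\mathcal F_k]\le r_k$, (7) follows.

On $\{\beta_k>\lambda\}$, condition on $\mathcal F_k$ and consider the event $E=\{T_k\ge1\}=\{\tau\ge1\}$. It has probability $\alpha>0$. It is determined by $\omega$, so it is independent of $\xi$. Optional stopping gives $\mathbb E[r_{k+T_k}\mathbf 1_E]=\alpha r_k-g_k$.

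We have $A_k\le T_k+A_{k+T_k}$. Each $A_l$ is a function of $\xi$ alone, so the induction hypothesis applies on each event $\{T_k=j\}$ with $j\ge1$. Hence
$$\lambda\alpha\,\mathbb EA_k=\lambda\,\mathbb E[A_k\mathbf 1_E]\le\lambda\ell_k+\alpha r_k-g_k\le\alpha r_k.$$
This proves (7).

**Step 3: averaging.** Since $\mathbb E\,r_K\le d/K$, (7) shows that $\mathbb P(\beta_k>\lambda)\le d/(\lambda K^2)$ for uniform $k$. Thus
$$\mathbb E\sqrt{\beta_k}\le\int_0^\infty\min\Big\{1,\frac d{y^2K^2}\Big\}dy=\frac{2\sqrt d}K.$$
Together with (6), this gives (4) with $\kappa=24C_0$. ∎

### C.5 Proof of Corollary 3

Let $x=\bar n_1+\bar m_1$. Every equilibrium utility is non-negative, so $c_1x\le\sum_ic_i\bar n_i\le B$. By (2) and Jensen's inequality,
$$W\le\bar V(x)-c_1x-(c_2-c_1)\bar m_1.$$
If $\bar n_1\ge x/2$, Theorem 1 gives $\bar m_1\ge c_1x^2/(20B\sqrt d)$. Otherwise $\bar m_1>x/2$, and the same bound follows from $c_1x\le B$. ∎

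## D PROOF OF THEOREM 5

**Part (a).** Let $N$ attain $\mathrm{OPT}$. If $N=0$, requesting nothing is optimal, so assume $N\ge1$. Put $R=V(N)$. Then $\mathrm{OPT}\le R$, $c_1N\le R$ and $c_2\le R/36^2$.

Each $v_j^{\rm e}$ is a mixture of indicators of intervals starting at zero. The function $y\mapsto\mathbb P(|Z|\le y)$ is concave and non-negative. It follows that
$$v_j(n)\ge\sqrt{n/N}\,v_j(N)\qquad\text{for }1\le n\le N.\tag8$$

We apply Theorem 4(a) with $B=R$, $w_j=v_j(N)/R$ and $n=\lceil\lambda N\rceil$, where $\lambda=\gamma^{-2/3}/(2\cdot36^2)$. Here $m=18c_1n^2/R$. Put $x=n/N\in[\lambda,1]$. We claim that
$$\max\{c_1n,\,c_2m\}\le\sqrt x\,R/36.\tag9$$

- If $\lambda N\ge1$, then $x\le2\lambda=\gamma^{-2/3}/36^2$. Hence $c_1n\le xR\le\sqrt xR/36$, and $c_2m=18\gamma(c_1n)^2/R\le18\gamma x^2R\le18\sqrt xR/36^3$.
- If $\lambda N<1$, then $n=1$. The cost $c_1$ is at most both $xR$ and $R/36^2$, so it is at most their geometric mean $\sqrt xR/36$. Also $c_2m=18c_2c_1/R\le c_1$.

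By (9), $18c_1n\le R$ and $18c_2\lceil m\rceil\le R/2+R/72\le R$. So Theorem 4 applies, and it gives $qB\le\sqrt xR$. Then (8) yields $w_jqB\le v_j(n)$, which gives IRB. Every price is at most $w_jR\le1$, so the mechanism is capped. Finally,
$$W\ge\sqrt xR-\frac{2\sqrt xR}{36}\ge\frac{17}{18}\sqrt\lambda\,R\ge\frac{\mathrm{OPT}}{55\,\gamma^{1/3}}.$$

**Part (b).** Fix a large integer $N_0$. Take one buyer with $v^{\rm e}(e)=\mathbf 1\{e\le N_0^{-1/2}\}$, so that
$$V(n)=\mathbb P\big(|Z|\le\sqrt{n/N_0}\big)\le0.8\sqrt{n/N_0}.$$
Let $c_1=1/(4N_0)$, and give every other contributor cost $\gamma c_1$. Then $\mathrm{OPT}\ge V(N_0)-1/4\ge0.43$, and $c_2\le\delta\,\mathrm{OPT}$ once $N_0$ is large enough.

A capped mechanism for this market is $1$-bounded. In any NE, put $x=\bar n_1/N_0$ and $y=\bar m_1/N_0$. Theorem 1 gives $x^2\le20y$. By (2) and Jensen's inequality,
$$W\le0.8\sqrt{x+y}-\frac{\gamma y}4\le1.7\,y^{1/4}+0.8\,y^{1/2}-\frac{\gamma y}4.$$
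Substitute $y=t\gamma^{-4/3}$ and use $\gamma\ge1$ to get
$$W\le\gamma^{-1/3}\Big[\Big(1.7\,t^{1/4}-\frac t8\Big)+\Big(0.8\,t^{1/2}-\frac t8\Big)\Big].$$
Over $t\ge0$, the two terms in parentheses are at most $2$ and $1.28$. Hence $W\le3.28\,\gamma^{-1/3}\le8\gamma^{-1/3}\,\mathrm{OPT}$. ∎
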